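\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]

\title{Decomposing reversible symplectic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks with a built-in reversing symmetry $R$ owe their approximation
power to a theorem of Valperga, Webster, Turaev, Klein and Lamb: an
$R$-reversible map isotopic to the identity has the form
$R\circ g^{-1}\circ R\circ g$, with $g$ symplectic if the map is. We give a
proof without computation, based on the symmetry of the graph of an involution.
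Like the original proof, it needs a certain flow to exist globally. We show that
the theorem is false without this tacit assumption, and that the assumption
excludes no map for which the conclusion holds.
\end{abstract}

\noindent\textbf{Keywords:} Time-reversal symmetry, symplectic maps,
involutions, universal approximation

\section{Introduction}\label{sec:intro}
A network that has a symmetry built into it is useful only if it can still
represent the systems with that symmetry. For time-reversal symmetry, which is
common in mechanics \citep{lamb1998}, this is a question about factoring
diffeomorphisms.

Let $R$ be an involution of $\R^d$, so that $R\circ R=\id$. A diffeomorphism $\T$
of $\R^d$ is {\em $R$-reversible} if $R\circ\T\circ R=\T^{-1}$ or, equivalently,
if $R\circ\T$ is an involution too.\footnote{Maps and families of maps are
$C^\infty$. The proof of Theorem~\ref{thm:dec} also works for $C^2$ data, and
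then gives a $C^1$ map $g$.} For $d=2n$, a map is {\em symplectic} if it
preserves the form $\sum_j dq_j\wedge dp_j$, and {\em anti-symplectic} if it
changes the sign of this form. The main example of the latter is the canonical
reversing symmetry $(q,p)\mapsto(q,-p)$.

Every diffeomorphism $g$ produces an $R$-reversible map
\begin{equation}\label{dec}
\T=R\circ g^{-1}\circ R\circ g,
\end{equation}
and \citet{valperga2022} obtain reversible networks by taking $g$ to be an
invertible network. Their Theorem~3.1 asserts the converse. If $R$ is linear and
$\T$ is joined to the identity by a smooth family of $R$-reversible
diffeomorphisms, then $\T$ has the form \eqref{dec}. If $\T$ is symplectic, in
which case they take the family to be symplectic, then $g$ can be chosen
symplectic.

In this paper we give a simpler proof (Theorem~\ref{thm:dec}). It consists of
writing down two tangent vectors to a graph and taking their mean, and it does not
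need $R$ to be linear.

We do not prove the statement word for word, because word for word it is false.
The original proof takes the time-one map of a vector field on $\R^d$ to be a
diffeomorphism of $\R^d$, although solutions may escape to infinity. We make this
assumption explicit and add no other. Section~\ref{sec:ex} gives counterexamples
without it, one of them symplectic. Theorem~\ref{thm:conv} shows that nothing is
lost: Theorem~\ref{thm:dec} covers every map for which the printed conclusion is
true. These two complements only fix the scope of the theorem, and are not used in
its proof.

\section{Setup}\label{sec:setup}
The {\em velocity field} of a smooth family of diffeomorphisms $c_s$,
$s\in[0,1]$, is the vector field $u_s$ with $\partial_s c_s=u_s\circ c_s$. Besides
the basic theory of ordinary differential equations, we use two textbook facts
\citep[Section~3.1]{mcduff2017}. The velocity field of a family of symplectic
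diffeomorphisms of $\R^{2n}$ is Hamiltonian, and the flow of a Hamiltonian field
is symplectic.

A {\em reversible isotopy} for $\T$ is a smooth family $f_s$ of $R$-reversible
diffeomorphisms of $\R^d$ with $f_0=\id$ and $f_1=\T$. It is {\em symplectic} if
every $f_s$ is. The maps
\[
S_s=R\circ f_s
\]
are then involutions, with $S_0=R$ and $S_1=R\circ\T$. We write $v_s$ for their
velocity field.

\begin{dfn}\label{dfn:complete}
A reversible isotopy is {\em complete} if every solution of
\begin{equation}\label{half}
\dot x=\tfrac12\,v_s(x)
\end{equation}
with initial condition at $s=0$ or at $s=1$ exists on all of $[0,1]$.
Equivalently, the time-one map $\phi:x(0)\mapsto x(1)$ is a diffeomorphism of
$\R^d$.
\end{dfn}

Compactly supported isotopies are complete. For linear $R$, Gr\"onwall's
inequality gives completeness whenever
$\|\partial_s f_s(x)\|\le C(1+\|f_s(x)\|)$.

Equation \eqref{half} is due, in this context, to \citet{valperga2022}: its
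right-hand side is their field $y_s$, and completeness is exactly what they use
without stating it. To verify that $\phi$ solves the problem, they differentiate
the desired conjugacy, differentiate the reversibility relation, and match the two
resulting identities, each of which contains the Jacobian of $f_s$. We know of no
later proof of their theorem.

The closest earlier result is that of \citet{palais1960}: on a compact manifold,
the members of a smooth family of actions of a compact Lie group are conjugate.
Its standard proof pushes $\partial_s$ forward by the group, averages, and
integrates. Our argument is a form of this averaging, an idea already used by
\citet{bochner1945}. Comparing actions by embedding them in a linear one is also
classical \citep{palais1961}. What we add is the choice of the graph as the place
to average. There the involution merely exchanges two coordinates, so there is no
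push-forward to compute and no identity to verify.

\section{Reversible symplectic decomposition}\label{sec:main}
We first prove that a complete isotopy yields the decomposition \eqref{dec}, and
then that every map of the form \eqref{dec} has a complete isotopy.

\subsection{Existence of the decomposition}
Think of $x$ and $y=S_s(x)$ as partners. If either one stands still, the other has
to move with velocity $v_s$. The point is that they also remain partners if both
move at half that velocity.

\begin{thm}\label{thm:dec}
Let $R$ be a smooth involution of $\R^d$, and let $\T$ have a complete reversible
isotopy. Then $\T=R\circ g^{-1}\circ R\circ g$ for a diffeomorphism $g$ of $\R^d$.
If the isotopy is symplectic, then $g$ can be chosen symplectic.
\end{thm}

\begin{proof}
Since each $S_s$ is its own inverse, the graph of the family has two descriptions:
\[
\Gamma=\{(s,x,y)\mid y=S_s(x)\}=\{(s,x,y)\mid x=S_s(y)\}.
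\]
Varying $s$ with $x$ fixed, or with $y$ fixed, shows that $(1,0,v_s(y))$ and
$(1,v_s(x),0)$ are tangent to $\Gamma$ at $(s,x,y)$. So is their mean,
\[
\bigl(1,\ \tfrac12 v_s(x),\ \tfrac12 v_s(y)\bigr).
\]
As $\Gamma$ is a graph over $(s,x)$, a tangent vector is determined by its first
two components. Hence, if $x(s)$ solves \eqref{half}, so does $y(s)=S_s(x(s))$.
This solution runs from $R(x(0))$ to $R(\T(x(1)))$, so
$\phi\circ R=R\circ\T\circ\phi$. That is \eqref{dec} with $g=\phi^{-1}$.

The field $v_s$ is also the velocity field of $S_s\circ R=f_s^{-1}$. For a
symplectic isotopy it is therefore Hamiltonian. Then so is $\frac12v_s$, and $g$
is symplectic.
\end{proof}

The proof carries over unchanged to manifolds, with symplectic vector fields in
place of Hamiltonian ones. If the isotopy is not complete, it still gives
$\phi\circ R=R\circ\T\circ\phi$ wherever $\phi$ is defined.

Universal approximation of such $\T$ now reduces to that of $g$, as in
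\citet{valperga2022}. Composition and inversion of diffeomorphisms are continuous
for $C^\infty$ convergence on compact sets. So if invertible networks $g_k$
converge to $g$ in this sense, the reversible networks
$R\circ g_k^{-1}\circ R\circ g_k$ converge to $\T$.

\subsection{Necessity of a complete isotopy}
We return to the setting of \citet{valperga2022}, in which $R$ is linear and, in
the symplectic case, symplectic or anti-symplectic. Here the hypothesis of
Theorem~\ref{thm:dec} is also necessary.

We use two standard devices. One is to cut off an isotopy on alternate shells. The
other is the rescaling known as Alexander's trick: if a diffeomorphism $c$ of
$\R^d$ fixes the origin, then
\begin{equation}\label{alex}
c_s(x)=\int_0^1 Dc(tsx)\,x\,dt=
\begin{cases} c(sx)/s, & 0<s\le1,\\ Dc(0)\,x, & s=0,\end{cases}
\end{equation}
is a smooth family of diffeomorphisms joining $Dc(0)$ to $c$. Its members are
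symplectic if $c$ is, and are involutions if $c$ is one.

\begin{thm}\label{thm:conv}
Let $R$ be a linear involution and $g$ a diffeomorphism of $\R^d$. Then
$\T=R\circ g^{-1}\circ R\circ g$ has a complete reversible isotopy. If $g$ is
symplectic and $R$ is symplectic or anti-symplectic, the isotopy can be chosen
symplectic.
\end{thm}

\begin{proof}
Choose an $R$-invariant inner product. Composing $g$ on the left with the
reflection along an eigenvector of $R$ does not change $\T$, so we may assume that
$g$ preserves orientation. There is then a smooth family of diffeomorphisms
$\psi_s$ from $\id$ to $g^{-1}$, symplectic if $g$ is. It is obtained from a
translation, \eqref{alex}, and the connectedness of $GL^+(d,\R)$ or $Sp(2n,\R)$.
Let $w_s$ be its velocity field.

For compact $K$ the set $\bigcup_s\psi_s^{-1}(K)$ is compact. So the track
$\bigcup_s\psi_s(\Sigma)$ of any large enough sphere $\Sigma$ about the origin
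misses $K$. We can thus choose such spheres $\Sigma_1,\Sigma_2,\dots$, with radii
tending to infinity, whose tracks are disjoint and form a locally finite family.
Let $\chi$ be a smooth function equal to $0$ near the odd tracks and to $1$ near
the even ones. Put $\tilde w_s=\chi w_s$. In the symplectic case, where $w_s$ has
a Hamiltonian $\Ha_s$, let $\tilde w_s$ instead be the field with Hamiltonian
$\chi\Ha_s$.

The field $\tilde w_s$ vanishes on the odd spheres. Its solutions cannot cross
them, so its flow $a_s$ exists globally and fixes them pointwise. On the even
tracks $\tilde w_s=w_s$, so $b_s=a_s^{-1}\circ\psi_s$ fixes the even spheres
pointwise. The two families of involutions
\[
a_s\circ R\circ a_s^{-1}
\qquad\text{and}\qquad
(a_1\circ b_s)\circ R\circ(a_1\circ b_s)^{-1},
\]
taken in turn, lead from $R$ to $g^{-1}\circ R\circ g=R\circ\T$. As $R$ preserves
each sphere, the velocity field of the first family vanishes on $\Sigma_j$ for odd
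$j$, and that of the second vanishes on $a_1(\Sigma_j)$ for even $j$.

Reparametrise both families to be constant near their endpoints, and concatenate
them into a smooth family $S_s$. During each of the two stages, $v_s$ vanishes on
the boundaries of a sequence of compact sets exhausting $\R^d$, so no solution of
\eqref{half} escapes. Hence $f_s=R\circ S_s$ is a complete reversible isotopy for
$\T$. In the symplectic case, each $f_s$ is a composition of symplectic maps and
two copies of $R$, and so is symplectic.
\end{proof}

\section{Counterexamples}\label{sec:ex}
It remains to show that the existence of a reversible isotopy does not by itself
imply \eqref{dec}. The reason is classical in the theory of transformation groups.
Euclidean spaces carry actions that are not conjugate to linear ones \citep[see,
for instance,][]{palais1963}, whereas \eqref{alex} deforms every action with a
fixed point to a linear one. We detect the failure through fixed point sets, since
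\eqref{dec} implies
\begin{equation}\label{fix}
g\bigl(\Fix(R\circ\T)\bigr)=\Fix(R).
\end{equation}

\subsection{A reversible map of $\R^5$}\label{sec:five}
We use the fact that the manifold
\[
W=\{z\in\C^4\mid z_0^3+z_1^2+z_2^2+z_3^2=0,\ \|z\|=1\}
\]
is diffeomorphic to the sphere $\mathbb{S}^5$ \citep{brieskorn1966}. An explicit
diffeomorphism is given by \citet[Theorem~1.2]{duran2008}.

The involution $z_3\mapsto-z_3$ of $W$ has fixed point set $L=W\cap\{z_3=0\}$,
which is well known to be a lens space. Indeed, the formula
\[
(z_0,\ z_1+iz_2,\ z_1-iz_2)=(-ab,\ a^3,\ b^3)
\]
identifies the surface $z_0^3+z_1^2+z_2^2=0$ with the quotient of $\C^2$ by
$(a,b)\mapsto(\omega a,\omega^{-1}b)$, where $\omega=e^{2\pi i/3}$. Along each ray
in $\C^2$ the norm $\|z\|$ increases strictly from $0$ to $\infty$, so
$L\cong\mathbb{S}^3/\Z_3$.

Remove from $W$ a point $z^*\in L$, and identify the rest with $\R^5$ so that the
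origin lies in $L$. We obtain an involution $S$ of $\R^5$ whose fixed point set
$F=L\setminus\{z^*\}$ has fundamental group $\Z_3$. After a linear change of
coordinates, $R:=DS(0)$ equals $\mathrm{diag}(1,1,1,-1,-1)$. Let $S_s$ be the
family \eqref{alex} for $c=S$. Then $R\circ S_s$ is a reversible isotopy for
$\T=R\circ S$. But $\T$ is not of the form \eqref{dec}, since \eqref{fix} would
make $F$ homeomorphic to $\R^3$.

Asking for \eqref{dec} only on a given ball does not help. Let $F_0$ be $L$ minus
a small open coordinate ball about $z^*$, and take a ball in $\R^5$ that contains
the compact set $F_0$. Then $g$ would embed $F_0$ in $\Fix(R)=\R^3$. However,
$H^2(F_0;\Z)=\Z_3$, while a compact, locally contractible subset of $\R^3$ has
torsion-free $H^2$ by Alexander duality \citep[Theorem~3.44]{hatcher2002}.

\subsection{A reversible symplectic map of $\R^{10}$}
With $S_s$ as in Section~\ref{sec:five}, define on $\R^5\times\R^5$
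\[
\tilde S_s(q,p)=\bigl(S_s(q),\ -DS_s(q)^{-\top}p\bigr).
\]
This is the composition of two commuting involutions, the cotangent lift of $S_s$
and $(q,p)\mapsto(q,-p)$, so it is an anti-symplectic involution. The map
$\tilde R=\tilde S_0$ is linear. It becomes the canonical reversing symmetry after
the symplectic change of coordinates $(q_j,p_j)\mapsto(p_j,-q_j)$ for $j=4,5$.

Thus $\tilde R\circ\tilde S_s$ is a symplectic reversible isotopy for
$\tilde\T=\tilde R\circ\tilde S_1$. Shrinking $p$ to zero is a deformation
retraction of $\Fix(\tilde S_1)$ onto $F\times\{0\}$, so this set has fundamental
group $\Z_3$. By \eqref{fix}, $\tilde\T$ has no decomposition \eqref{dec} with
respect to $\tilde R$, symplectic or otherwise.

\section{Conclusion}
The decomposition theorem of \citet{valperga2022} follows from the symmetry of the
graph of an involution and the linearity of its tangent spaces. For linear $R$,
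its exact form is that a diffeomorphism equals $R\circ g^{-1}\circ R\circ g$ for
some $g$ if and only if it has a complete reversible isotopy. For symplectic or
anti-symplectic $R$, the same holds with $g$ and the isotopy both symplectic. The
word ``complete'' cannot be removed from either statement.

\begin{thebibliography}{99}

\bibitem[Bochner(1945)]{bochner1945}
S.~Bochner. Compact groups of differentiable transformations.
{\em Ann. of Math.}, 46:372--381, 1945.

\bibitem[Brieskorn(1966)]{brieskorn1966}
E.~Brieskorn. Beispiele zur Differentialtopologie von Singularit\"aten.
{\em Invent. Math.}, 2:1--14, 1966.

\bibitem[Dur\'an and P\"uttmann(2008)]{duran2008}
C.~Dur\'an and T.~P\"uttmann. A minimal Brieskorn 5-sphere in the Gromoll--Meyer
sphere and its applications. {\em Michigan Math. J.}, 56, 2008.
arXiv:math/0606769.

\bibitem[Hatcher(2002)]{hatcher2002}
A.~Hatcher. {\em Algebraic Topology}. Cambridge University Press, 2002.

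\bibitem[Lamb and Roberts(1998)]{lamb1998}
J.~S.~W. Lamb and J.~A.~G. Roberts. Time-reversal symmetry in dynamical systems:
a survey. {\em Physica D}, 112:1--39, 1998.

\bibitem[McDuff and Salamon(2017)]{mcduff2017}
D.~McDuff and D.~Salamon. {\em Introduction to Symplectic Topology}.
Oxford University Press, third edition, 2017.

\bibitem[Palais(1961)]{palais1961}
R.~S. Palais. Equivalence of nearby differentiable actions of a compact group.
{\em Bull. Amer. Math. Soc.}, 67:362--364, 1961.

\bibitem[Palais and Richardson(1963)]{palais1963}
R.~S. Palais and R.~W. Richardson. Uncountably many inequivalent analytic actions
of a compact group on $R^n$. {\em Proc. Amer. Math. Soc.}, 14:374--377, 1963.

\bibitem[Palais and Stewart(1960)]{palais1960}
R.~S. Palais and T.~E. Stewart. Deformations of compact differentiable
transformation groups. {\em Amer. J. Math.}, 82:935--937, 1960.

\bibitem[Valperga et~al.(2022)]{valperga2022}
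R.~Valperga, K.~Webster, D.~Turaev, V.~Klein, and J.~S.~W. Lamb. Learning
reversible symplectic dynamics. In {\em Learning for Dynamics and Control}, 2022.
arXiv:2204.12323.

\end{thebibliography}
\end{document}
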